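# MINIMAX ESTIMATION OF ORDER-CONSTRAINED PARAMETERS IN A BALL: BOUNDS UNIFORM IN THE DIMENSION AND THE CRITICAL RADIUS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Korányi and MacGibbon found second order minimax estimators of a normal mean lying in the intersection of a ball of radius $t$ with a chamber of a finite reflection group in $\mathbb R^n$, for a fixed group and $t\to\infty$. We allow the group, the dimension and the radius to vary. (1) For every nontrivial group and every $t$ we give an explicit estimator with a non-asymptotic risk bound. (2) For a class of groups containing all irreducible ones, we show that the minimax risk is $n-4\lambda/(t+\kappa)^2$, where $\lambda$ is the principal Dirichlet eigenvalue, $h$ is the Coxeter number, and $\kappa/(h\sqrt n)$ stays between two positive absolute constants. For these groups the classical second order term is therefore asymptotically exact if and only if $t/(h\sqrt n)\to\infty$. (3) For the two standard order restrictions we find the minimax risk up to a factor $1+o(1)$ below, at and above the critical radius $n^{3/2}$, provided $n\to\infty$ and $t^2/\log n\to\infty$. The answer involves a single function, defined by a variational problem.

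*AMS classification:* Primary 62C20; 62F30; secondary 20F55; 33C10

*Keywords:* Minimax risk; Order restrictions; Reflection groups; Increasing dimension; Least favorable prior distribution

## 1. Introduction

An order restriction often involves many parameters at once, such as the mean responses at a long series of doses. To use the minimax risk as a benchmark in such a problem, one needs an approximation whose accuracy is known as a function of the number of parameters. We obtain such approximations when the parameter is ordered and its norm is bounded.

Let $X$ have the $N_n(\omega,I_n)$ distribution. The risk of an estimator $\delta$ is $R(\delta,\omega)=E_\omega|\delta(X)-\omega|^2$. The minimax risk on a set $\Theta$ and the Bayes risk of a prior $G$ are

$$\rho(\Theta)=\inf_\delta\sup_{\omega\in\Theta}R(\delta,\omega),\qquad r(G)=\inf_\delta\int R(\delta,\omega)\,G(d\omega).$$

Thus $r(G)\le\rho(\Theta)\le n$ if $G$ is carried by $\Theta$. The work of Levit [13], Berkhin and Levit [3] and Bickel [4] shows that, for a fixed sufficiently regular bounded domain $\Omega$ with principal Dirichlet eigenvalue $\lambda$,

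$$\rho(t\Omega)=n-4\lambda t^{-2}+o(t^{-2}),\qquad t\to\infty. \tag{1}$$

Korányi and MacGibbon [11] made this theory explicit for $\Omega=B\cap C$, where $B$ is the closed unit ball and $C$ is a closed chamber of a finite reflection group $W$. Throughout, $\Omega$ is of this form and $W$ is nontrivial. The main examples are

$$
\begin{aligned}
\mathcal S&=B\cap\{x_1\ge0\}, & \mathcal Q&=B\cap\{x_1,\dots,x_n\ge0\},\\
\mathcal A&=B\cap\{x_1\ge\dots\ge x_n\}, & \mathcal B&=B\cap\{x_1\ge\dots\ge x_n\ge0\}.
\end{aligned}
$$

Let $\mathcal E$ be the set of unit normals to the $N$ reflecting hyperplanes, oriented so that $\langle x,e\rangle\ge0$ on $C$. Put $\nu=N+n/2-1$ and $j_\nu(s)=s^{-\nu}J_\nu(s)$, and let $k_{\nu,1}<k_{\nu,2}<\cdots$ be the positive zeros of the Bessel function $J_\nu$. By [11, Theorem 2.2 and its proof], which uses an argument of Bérard and Besson [2], we have $\lambda=k_{\nu,1}^2$, and the principal eigenfunction of $t\Omega$ is

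$$v_t(x)=j_\nu\big(k_{\nu,1}|x|/t\big)\,\Pi(x),\qquad \Pi(x)=\prod_{e\in\mathcal E}\langle x,e\rangle. \tag{2}$$

The prior $G_t$ with density proportional to $v_t^2$ on $t\Omega$ is asymptotically least favorable, and [11, Theorem 3.1] gives an estimator whose maximum risk has the expansion (1).

In these results $W$ is fixed and no rate is given for the remainder. For $\mathcal B$ one has $\lambda\sim n^4$, so that $n-4\lambda/t^2$ is negative until $t$ is about $2n^{3/2}$. It is natural to ask from which radius (1) becomes accurate, and what replaces it for smaller radii.

To answer the first question, put

$$u=\sum_{e\in\mathcal E}e .$$

Call $W$ *balanced* if its rank is at least $n/2$ and all its irreducible factors have the same Coxeter number $h$. Every group acting irreducibly on $\mathbb R^n$ is balanced. So are the groups of $\mathcal Q$, $\mathcal A$ and $\mathcal B$, with $h=2$, $n$ and $2n$ respectively.

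**THEOREM 1.1.** – (i) *For every $W$ and every $t>0$, the estimator $\delta_t^*$ defined in* (11) *satisfies*

$$\sup_{\omega\in t\Omega}R(\delta_t^*,\omega)\le n-\frac{4\lambda}{\big(t+11|u|+10\sqrt{N+n/2}\,\big)^2}.$$

(ii) *There is an absolute constant $c>0$ such that, for every balanced $W$ and every $t>0$,*

$$n-\frac{4\lambda}{(t+c\,h\sqrt n)^2}\le r(G_t)\le\rho(t\Omega)\le\sup_{\omega\in t\Omega}R(\delta_t^*,\omega)\le n-\frac{4\lambda}{(t+12\,h\sqrt n)^2}. \tag{3}$$

For $\mathcal A$ and $\mathcal B$ the critical radius is thus $n^{3/2}$, with no logarithmic factor. The next theorem answers the second question for these domains.

**THEOREM 1.2.** – *Let $F:(0,\infty)\to(0,1)$ be the concave nondecreasing function defined in* (15). *Suppose that $n\to\infty$ and $t^2/\log n\to\infty$, and put $\tau=t/n^{3/2}$. Then*

$$\rho(t\mathcal B)\sim nF(\tau),\qquad n-\rho(t\mathcal B)\sim n\big(1-F(\tau)\big), \tag{4}$$

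*and the same relations hold for $\mathcal A$ with $F(2\tau)$ in place of $F(\tau)$. For all $\tau>0$,*

$$\frac4{(\tau+9)^2}\le1-F(\tau)\le\frac4{\tau^2+4}, \tag{5}$$

*and there is a constant $\gamma_*\in(0,\infty)$ such that*

$$F(\tau)\sim\gamma_*\Big(\frac\tau3\log\frac1\tau\Big)^{2/3},\qquad\tau\to0. \tag{6}$$

We do not obtain closed forms for $F$ or $\gamma_*$. Some lower restriction on $t$ is needed, since the first relation in (4) fails when $t^2/\log n\to0$.

Exact asymptotics in increasing dimension are classical for ellipsoids (Pinsker [17]) and $\ell_p$ balls (Donoho and Johnstone [9]). Those sets are orthosymmetric and the problem reduces to a scalar one, which is not the case here. For general convex bodies Neykov [16] determines $\rho$ up to constant factors in terms of local entropy. Bounds of the same precision are known for monotone sequences of bounded range (Zhang [20]). Such bounds do not determine the gain $n-\rho$ when it is small. For recent work on the least favorable priors of large balls, see Barletta and Dytso [1].

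Section 2 bounds the Bayes risk of $G_t$, Section 3 constructs the estimator and completes the proof of Theorem 1.1, and Section 4 proves Theorem 1.2. The letter $c$ denotes positive absolute constants which may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2. The Bayes risk of the eigenfunction prior on the intersection of a ball and a chamber

We begin with estimates for the vector $u$ and the eigenfunction (2). They will be used both for the prior and for the estimator.

The following facts are in Bourbaki [5, Ch. V and VI]. Let $e_1,\dots,e_m\in\mathcal E$ be the normals to the walls of $C$, where $m$ is the rank of $W$. They are linearly independent, $\langle e_i,e_j\rangle\le0$ for $i\ne j$, and each $e\in\mathcal E$ is a nonnegative combination of them. The reflection $\sigma_i$ in the $i$th wall permutes $\mathcal E\setminus\{e_i\}$. The Coxeter graph is a forest. An irreducible group has $N=mh/2$. It is of type $A_m$, $B_m$ or $D_m$, or dihedral, or one of six exceptional groups, for which $m\le8$ and $h\le30$.

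We write $u=\sum_i a_ie_i$, so that $a_i>0$, and put $a=\max_i a_i$. We also recall that

$$\nu<k_{\nu,1}<\sqrt{2(\nu+1)(\nu+3)}\quad(\nu>0),\qquad k_{\nu,1}\sim\nu\quad(\nu\to\infty) \tag{7}$$

(Watson [19, Ch. XV]).

**LEMMA 2.1.** – (a) *We have $\langle u,e_i\rangle=1$ for all $i$, $\langle u,e\rangle\ge1$ for all $e\in\mathcal E$, and $\sum a_i=|u|^2$.*

(b) *For every $z\in\mathbb R^n$,*

$$\sum_{i=1}^m\langle z,e_i\rangle^2\le2|z|^2,\qquad\sum_{e\in\mathcal E}\frac{\langle z,e\rangle^2}{\langle u,e\rangle^2}\le15|z|^2 .$$

(c) *If $W$ is balanced, then $c\,nh^2\le|u|^2\le nh^2/4$, $a\le2h^2$ and $\lambda\asymp n^2h^2$.*

*Proof.* – Since $\sigma_iu=u-2e_i$, we have $\langle u,e_i\rangle=1$. Hence $\langle u,e\rangle$ is the sum of the coefficients of $e$, which is at least $|e|=1$. This gives (a). A forest is bipartite, so the $e_i$ split into two orthonormal systems. This gives the first inequality in (b).

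The irreducible factors act on mutually orthogonal subspaces. It is therefore enough to prove, for an irreducible group of rank $m$, the second inequality in (b) together with

$$c\,mh^2\le|u|^2\le mh^2/4,\qquad a\le2h^2. \tag{8}$$

Schur's lemma gives $\sum_e\langle z,e\rangle^2=(h/2)|z|^2$. Thus

$$|u|^4=\Big(\sum_e\langle u,e\rangle\Big)^2\le\frac{Nh}2|u|^2,$$

that is, $|u|^2\le mh^2/4$. If $m\le8$, it follows that $a\le|u|^2\le2h^2$.

For an exceptional group, the second sum in (b) is at most $(h/2)|z|^2\le15|z|^2$, and $|u|^2\ge N\ge mh^2/60$.

For a dihedral group, $|u|=1/\sin(\pi/2h)\ge2h/\pi$, and the numbers $\langle u,e\rangle$ are $|u|\sin((2j-1)\pi/2h)$, $1\le j\le h$. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we get

$$\sum_e\langle u,e\rangle^{-2}\le2\cdot\frac{\pi^2}4\sum_{j\ge1}(2j-1)^{-2}=\frac{\pi^4}{16}<15 .$$

For types $A_m$, $B_m$, $D_m$ we have $h=m+1$, $2m$, $2m-2$. In the usual coordinates $u_i$ equals, respectively,

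$$(m+2-2i)/\sqrt2,\qquad1+\sqrt2\,(m-i),\qquad\sqrt2\,(m-i).$$

This gives the lower bound in (8). The coefficients of each $e\in\mathcal E$ are at most 2, so $a\le2N\le h^2$. Each normal is either a coordinate vector $\epsilon_i$ or of the form $(\epsilon_i\pm\epsilon_j)/\sqrt2$. In the latter case $\langle u,e\rangle\ge|i-j|$ and $\langle z,e\rangle^2\le z_i^2+z_j^2$. The second sum in (b) is therefore at most $(1+2\pi^2/3)|z|^2$.

Finally, $\nu\asymp nh$ for a balanced group, and (7) gives the order of $\lambda$. $\square$

For $T>0$ let $\psi_T=2\nabla\log v_T$ in the interior of $T\Omega$. With $T_l=Tk_{\nu,l}/k_{\nu,1}$, the product formula for $J_\nu$ gives

$$\psi_T(y)=2\sum_{e\in\mathcal E}\frac e{\langle y,e\rangle}-2q(|y|)\frac y{|y|},\qquad q(s)=\sum_{l\ge1}\frac{2s}{T_l^2-s^2}. \tag{9}$$

**LEMMA 2.2.** – *For $y$ in the interior of $T\Omega$ and $0<s<T$, the following hold.*

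(a) $2\operatorname{div}\psi_T+|\psi_T|^2=-4\lambda/T^2$.

(b) $\langle\psi_T(y),e_i\rangle\le2/\langle y,e_i\rangle$ *for* $1\le i\le m$.

(c) *With $M(y)=2\sum_e ee^{\mathsf T}/\langle y,e\rangle^2$, the Jacobian satisfies $M(y)\le-D\psi_T(y)\le M(y)+2q'(|y|)I_n$.*

(d) *The function $q'$ is increasing, and*

$$q(s)\le\frac1{T-s}+\frac{\nu+1}T,\qquad q'(s)\le q(s)\Big(\frac1s+\frac1{T-s}\Big).$$

*Proof.* – The left side of (a) equals $4\Delta v_T/v_T$.

For (b), the function $\sum_{e\ne e_i}\log\langle\cdot,e\rangle$ is finite and concave on the segment from $\sigma_iy$ to $y$, and it is invariant under $\sigma_i$. Its derivative at $y$ in the direction $e_i$ is therefore nonpositive. The radial term in (9) also contributes a nonpositive amount.

The function $q$ is an odd power series with positive coefficients. Hence $q'$ is increasing and $0\le q(s)/s\le q'(s)$. The Jacobian of $q(|y|)y/|y|$ has eigenvalue $q'(|y|)$ in the radial direction and $q(|y|)/|y|$ in the tangential ones. This proves (c).

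For (d), note that $q=-f'/f$, where $f(s)=j_\nu(k_{\nu,1}s/T)$. Bessel's equation gives $f''(T)/f'(T)=-(2\nu+1)/T$, so

$$q(s)=\frac1{T-s}+\frac{2\nu+1}{2T}+o(1),\qquad s\uparrow T.$$

The first term of the series (9) is $1/(T-s)-1/(T+s)$. The sum of the other terms therefore increases to $(\nu+1)/T$, which is a sum rule of Calogero [7]. This gives the bound for $q$. Each term $q_l$ of the series satisfies $q_l'=q_l(1/s+q_l)$ and $q_l\le1/(T-s)$, which gives the bound for $q'$. $\square$

Part (i) of the next theorem is the van Trees inequality (see Gill and Levit [10]). Part (ii) measures the further effect of the walls, which is of larger order when $t$ is large.

**THEOREM 2.1.** – (i) *For every $W$ and $t>0$,*

$$n-r(G_t)\le\frac{4\lambda}{t^2+4\lambda/n}.$$

(ii) *For every $W$ and $t\ge|u|/2$,*

$$n-r(G_t)\le\frac{4\lambda}{t^2}-c\,\frac{|u|^5}{a\,t^3}.$$

(iii) *If $W$ is balanced, the first inequality in* (3) *holds for all $t>0$.*

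*Proof.* – Let $\omega$ have law $G_t$, and write $Z=X-\omega$ and $S=\psi_t(\omega)$. The density of $G_t$, extended by zero, is of class $C^1$ with compact support, and $S$ is its score. Integration by parts gives

$$E|S|^2=4\lambda/t^2,\qquad E[S+Z\mid X]=0,\qquad E\langle\omega,S\rangle=-n.$$

For the Bayes estimator $\delta$ it follows that $E\langle\delta(X)-\omega,S+Z\rangle=n$. By the Cauchy–Schwarz inequality, $r(G_t)\ge n^2/(n+4\lambda/t^2)$. This is (i).

The score of the marginal density of $X$ is $E[S\mid X]$. Brown's identity [6] states that $n-r(G_t)$ is the Fisher information of that density. With $S_i=\langle S,e_i\rangle$, Lemma 2.1(b) therefore gives

$$\frac{4\lambda}{t^2}-\big(n-r(G_t)\big)=E\big|S-E[S\mid X]\big|^2\ge\frac12\sum_{i=1}^mE\operatorname{Var}(S_i\mid X). \tag{10}$$

We claim that $E\operatorname{Var}(S_i\mid X)\ge c\,P(\langle\omega,e_i\rangle\le1)$. Write $\omega=\omega^\perp+se_i$ with $\omega^\perp\perp e_i$, and put $x=\langle X,e_i\rangle$. Conditioning on $\omega^\perp$ as well as on $X$ can only decrease the mean conditional variance.

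Since $\langle e_i,e_j\rangle\le0$ for $j\neq i$, we have $\omega^\perp\in t\Omega$. So, given $\omega^\perp$, the variable $s$ ranges over an interval starting at 0. By Lemma 2.2(b), its conditional density has the form $s^2\beta(s)$, with $\beta$ nonincreasing on $(0,\infty)$. Its density given $\omega^\perp$ and $X$ is

$$p(s)\propto s^2\beta(s)\phi(x-s),$$

where $\phi$ is the standard normal density. By Lemma 2.2(c), $S_i(s)-S_i(s')\ge2/s-2/s'$ for $s<s'$ in the interval.

Suppose $|x|\le1$. If $0<2s\le s'\le1$ and $p(s')>0$, then

$$S_i(s)-S_i(s')\ge1/s,\qquad p(s)\ge\tfrac18(s/s')^2p(s').$$

Consequently

$$\operatorname{Var}(S_i\mid X,\omega^\perp)=\iint_{s<s'}\big(S_i(s)-S_i(s')\big)^2p(s)p(s')\,ds\,ds'\ge\frac1{16}\int_0^1p^2\ge\frac1{16}\Big(\int_0^1p\Big)^2.$$

Because $\beta$ is nonincreasing,

$$\int_0^1p\ \ge\ \frac{\int_0^1s^2\phi(x-s)\,ds}{\int_0^\infty s^2\phi(x-s)\,ds}\ \ge c .$$

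Finally, $P(|x|\le1)\ge P(s\le1)\,P(-1\le\langle Z,e_i\rangle\le0)$. The claim follows.

Now put $s_i=\langle\omega,e_i\rangle$ and $\ell=2t/|u|\ge1$. The monotonicity of $\beta$ also gives $P(s_i\le1)\ge\ell^{-3}P(s_i\le\ell)$. Since $\sum a_is_i=\langle\omega,u\rangle\le t|u|$, the indices with $s_i>\ell$ carry at most half of the total weight $\sum a_i=|u|^2$. Hence at least $|u|^2/(2a)$ indices satisfy $s_i\le\ell$, and

$$\sum_iP(s_i\le1)\ge\frac{|u|^5}{16\,a\,t^3}.$$

Together with (10), this proves (ii).

Let $W$ be balanced. For $t\ge|u|/2$, part (ii) and Lemma 2.1(c) give

$$n-r(G_t)\le\frac{4\lambda}{t^2}\Big(1-\frac{c\,h\sqrt n}t\Big),$$

and we use $1-x\le(1+x/2)^{-2}$ for $x\ge0$. For $t<|u|/2$ we have $t\le h\sqrt n/4$, while $4\lambda/n\asymp nh^2$. So $t^2+4\lambda/n\ge(t+c\,h\sqrt n)^2$ for a small enough $c$, and (i) applies. $\square$

## 3. Construction of estimators with a risk bound valid for every radius

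As in [3,4,11], we use the eigenfunction of an enlarged domain. The idea of translating along a vector of the chamber is taken from [11]. There the enlargement is so large that the observation leaves the domain with negligible probability. We move each wall by a bounded distance only, so in high dimension the observation may well cross many walls.

To deal with this we first project the observation onto a convex set. The next lemma shows that the gain from the projection pays for all the boundary terms. It rests on Stein's identity [18], which was applied to projections onto convex sets by Meyer and Woodroofe [14].

**LEMMA 3.1.** – *Let $K\subset\mathbb R^n$ be compact and convex, and let $p_K$ be the nearest point projection onto $K$. Let $\psi$ be a $C^1$ vector field near $K$ with symmetric Jacobian, and let $\omega\in\mathbb R^n$, $\mu\in\mathbb R$. Suppose that for every $y\in K$:*

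(a) $2\operatorname{div}\psi(y)+|\psi(y)|^2\le-\mu$;

(b) $I_n+2D\psi(y)\ge0$;

(c) $\langle\omega-y-2\psi(y),z\rangle\le0$ *for every $z$ in the outward normal cone of $K$ at $y$.*

*Then $\delta=p_K+\psi\circ p_K$ satisfies $R(\delta,\omega)\le n-\mu$.*

*Proof.* – Put $y=p_K(X)$. The vector $X-y$ lies in the normal cone at $y$, so (c) gives

$$
\begin{aligned}
|\delta(X)-\omega|^2&=\langle y-\omega+2\psi(y),\,y-\omega\rangle+|\psi(y)|^2\\
&\le\langle y-\omega+2\psi(y),\,X-\omega\rangle+|\psi(y)|^2 .
\end{aligned}
$$

The map $p_K+2\psi\circ p_K$ is bounded and Lipschitz. By Stein's identity,

$$R(\delta,\omega)\le E_\omega\Big[\operatorname{tr}\big((I_n+2D\psi(y))\,Dp_K(X)\big)+|\psi(y)|^2\Big].$$

The operator norm of $Dp_K$ is at most 1 almost everywhere. By (b), the trace is thus at most $\operatorname{tr}(I_n+2D\psi(y))=n+2\operatorname{div}\psi(y)$. Now apply (a). $\square$

Set

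$$d=5\sqrt{\nu+1},\qquad T=t+11|u|+2d,$$

$$K=\{y:\ \langle y,e_i\rangle\ge10\ (1\le i\le m),\ |y|\le T-d\}.$$

The set $K$ lies in the interior of $T\Omega$, and $11u$ is an interior point of $K$. With $\psi_T$ as in (9), define

$$\delta_t^*(x)=y+\psi_T(y)-11u,\qquad y=p_K(x+11u). \tag{11}$$

**THEOREM 3.1.** – *For every $W$, every $t>0$ and every $\omega\in t\Omega$,*

$$R(\delta_t^*,\omega)\le n-4\lambda/T^2 .$$

*Proof.* – We apply Lemma 3.1 to the observation $X+11u$. Its mean $\omega'=\omega+11u$ satisfies

$$\langle\omega',e_i\rangle\ge11,\qquad|\omega'|\le T-2d.$$

Condition (a) holds with $\mu=4\lambda/T^2$, by Lemma 2.2(a).

Since $T\ge2d$ and $\nu+1\ge3/2$, Lemma 2.2(d) gives

$$q(T-d)\le\frac1d+\frac{\nu+1}{2d}\le\frac{7(\nu+1)}{6d}=\frac{7d}{150},\qquad q'(T-d)\le\frac2d\,q(T-d)\le\frac7{75}.$$

If $y\in K$, then $y-10u\in C$, so $\langle y,e\rangle\ge10\langle u,e\rangle$ for all $e\in\mathcal E$. By Lemmas 2.1(b) and 2.2(c),

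$$-D\psi_T(y)\le\Big(\frac{30}{100}+\frac{14}{75}\Big)I_n\le\frac12I_n .$$

This is condition (b).

The point $11u$ satisfies all the constraints of $K$ strictly. Hence the normal cone at a boundary point is generated by the outward normals of the active constraints, and it suffices to check (c) for these. If $\langle y,e_i\rangle=10$, Lemma 2.2(b) gives

$$\langle\omega'-y-2\psi_T(y),-e_i\rangle\le-11+10+\tfrac4{10}<0 .$$

If $|y|=T-d$, then $\langle\psi_T(y),y/|y|\rangle=2N/|y|-2q(T-d)$, and therefore

$$\big\langle\omega'-y-2\psi_T(y),\,y/|y|\big\rangle\le-d+4q(T-d)<0 .\qquad\square$$

*Proof of Theorem 1.1.* – Part (i) is Theorem 3.1. If $W$ is balanced, then $|u|\le h\sqrt n/2$. Also $\nu+1\le n(h+1)/2\le3nh^2/8$, since $h\ge2$. Hence

$$T-t\le\big(11/2+10\sqrt{3/8}\,\big)h\sqrt n<12\,h\sqrt n.$$

With Theorem 2.1(iii), this proves (3). $\square$

**COROLLARY 3.1.** – (i) *Along any sequence of balanced groups and radii, $n-\rho(t\Omega)\sim4\lambda/t^2$ if and only if $t/(h\sqrt n)\to\infty$. For balanced groups and $t\ge h\sqrt n$,*

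$$\rho(t\Omega)-\Big(n-\frac{4\lambda}{t^2}\Big)\asymp\frac{n^{5/2}h^3}{t^3}.$$

(ii) *For $\mathcal S$ and $\mathcal Q$, the relation $n-\rho(t\Omega)\sim4\lambda/t^2$ holds if and only if $t/\sqrt n\to\infty$. For $\mathcal A$ and $\mathcal B$, it holds if and only if $t/n^{3/2}\to\infty$.*

(iii) *For each fixed $W$, balanced or not, the remainder in* (1) *is of exact order $t^{-3}$.*

*Proof.* – Part (i), and part (ii) for $\mathcal Q$, $\mathcal A$ and $\mathcal B$, follow from (3). For $\mathcal S$ we have $|u|=1$ and $\nu=n/2$, so $T-t\asymp\sqrt n$ and $4\lambda/n>n$. We then use Theorems 3.1 and 2.1(i). Part (iii) follows from Theorems 3.1 and 2.1(ii). $\square$

*Remark.* – Projecting $\delta_t^*$ onto $t\Omega$ does not increase the loss, so the same bounds hold for an estimator which obeys the constraints. Unlike [11, Theorem 3.1], we do not assert that the risk is asymptotically constant on $t\Omega$. Only its maximum matters here.

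## 4. The asymptotic minimax risk of the order-restricted domains in increasing dimension

We now prove Theorem 1.2. We first define the risk per coordinate of a long monotone sequence with a given mean slope. We then compare $t\mathcal B$, from inside and from outside, with products of sets of such sequences.

Besides monotonicity in the set, we use two standard properties of $\rho$ on compact sets. By sufficiency, $\rho$ is unchanged by an isometric affine embedding into another Euclidean space. Also, $\rho(\Theta\times\Theta')=\rho(\Theta)+\rho(\Theta')$, as one sees by taking products of estimators and of least favorable priors.

The next lemma combines two known devices: splitting a Gaussian observation (see Nemirovski [15]) and exponential weighting (Leung and Barron [12]).

**LEMMA 4.1.** – *If $\Theta_1,\dots,\Theta_M\subset\mathbb R^n$ are compact and convex, then*

$$\rho\Big(\bigcup_l\Theta_l\Big)^{1/2}\le\max_l\rho(\Theta_l)^{1/2}+2\sqrt{\log M}.$$

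*Proof.* – The loss is convex, so randomized estimators may be used. Let $Z'$ be an independent standard normal vector and let $\alpha>0$. Then $X+\alpha Z'$ and $Y=X-Z'/\alpha$ are independent.

A contraction of a convex set is contained in a translate of that set. Hence there is an estimator $\mu_l$, based on $X+\alpha Z'$, whose risk on $\Theta_l$ is at most $(1+\alpha^2)\rho(\Theta_l)$.

Condition on the $\mu_l$ and put $\sigma^2=1+\alpha^{-2}$. Let $\bar\mu=\sum w_l\mu_l$, with weights $w_l\propto\exp(-|Y-\mu_l|^2/4\sigma^2)$ of sum 1. Differentiation gives $2\sigma^2\operatorname{div}_Y\bar\mu=\sum w_l|\mu_l-\bar\mu|^2$. Stein's unbiased estimate of the risk of $\bar\mu$ is therefore

$$\sum_lw_l|Y-\mu_l|^2-n\sigma^2\le\min_l|Y-\mu_l|^2-n\sigma^2+4\sigma^2\log M,$$

where we used that the entropy of $(w_l)$ is at most $\log M$. On the union, the risk of $\bar\mu$ is thus at most

$$(1+\alpha^2)\max_l\rho(\Theta_l)+4(1+\alpha^{-2})\log M.$$

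It remains to optimize over $\alpha$. $\square$

Let $\rho_k(V)$ be the minimax risk on $\{V\ge\omega_1\ge\dots\ge\omega_k\ge0\}$. Placing one sequence above another shows that

$$\rho_{k+k'}(V+V')\ge\rho_k(V)+\rho_{k'}(V'). \tag{12}$$

By Fekete's lemma we may define

$$\gamma(s)=\lim_{k\to\infty}\frac{\rho_k(ks)}k=\sup_k\frac{\rho_k(ks)}k,\qquad\gamma_*=\sup_{s>0}\frac{\gamma(s)}{s^{2/3}}. \tag{13}$$

The function $\gamma$ is nondecreasing, with $\gamma(0)=0$ and $0<\gamma(s)\le1$ for $s>0$. By (12) it is midpoint concave, hence concave and subadditive. Zhang's risk bound for isotonic least squares [20, Theorem 2.2] gives

$$\rho_k(V)\le c\big((kV^2)^{1/3}+1+\log k\big).$$

Thus $\gamma_*<\infty$, and $\gamma$ is continuous on $[0,\infty)$.

**LEMMA 4.2.** – *We have $\gamma(s)\sim\gamma_*s^{2/3}$ as $s\to0$. For each $\eta\in(0,1)$ there is $A_\eta$ such that, for all $k\ge1$ and $V\ge0$,*

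$$(1-\eta)\,k\gamma(V/k)-A_\eta\le\rho_k(V)\le k\gamma(V/k). \tag{14}$$

*Proof.* – The upper bound is contained in (13). Repeating every coordinate $p$ times and dividing by $\sqrt p$ is an isometry, so $\rho_{pk}(V)\ge\rho_k(\sqrt p\,V)$.

Choose $k_*$ and $s_*>0$ with $\rho_{k_*}(k_*s_*)\ge(1-\eta/2)\gamma_*k_*s_*^{2/3}$. For $s>0$ put $p=\lceil(s_*/s)^{2/3}\rceil$. Then $\rho_{pk_*}(pk_*s)\ge\rho_{k_*}(k_*s_*)$. By (12), there is $s_0>0$ such that for all $0<s\le s_0$ and all $k$,

$$\rho_k(ks)\ge\Big\lfloor\frac k{pk_*}\Big\rfloor\rho_{k_*}(k_*s_*)\ge(1-\eta)\gamma_*ks^{2/3}-k_* .$$

This proves the first assertion, and also (14) for $V/k\le s_0$.

The nondecreasing functions $s\mapsto\rho_k(ks)/k$ lie below the bounded continuous function $\gamma$ and converge to it pointwise. The convergence is therefore uniform on $[0,\infty)$. Since $\gamma(s_0)>0$, there is $k_1$ such that $\rho_k(ks)\ge(1-\eta)k\gamma(s)$ for $k\ge k_1$ and $s\ge s_0$. We may take $A_\eta=\max(k_*,k_1)$. $\square$

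For real $m,t>0$ define

$$\Psi(m,t)=\sup_f\int_0^m\gamma\big(-f'(x)\big)\,dx,\qquad F(\tau)=\Psi(1,\tau). \tag{15}$$

The supremum is over the nonnegative, nonincreasing, locally absolutely continuous functions on $(0,m]$ with $\int_0^mf^2\le t^2$. A change of scale gives $\Psi(m,t)=mF(t/m^{3/2})$. The function $F$ is positive and nondecreasing, and it is concave because $\gamma$ is. It follows that

$$\Psi(\sigma m,\sigma't)\le\sigma\sigma'\,\Psi(m,t)\qquad(\sigma,\sigma'\ge1). \tag{16}$$

**LEMMA 4.3.** – *Relation* (6) *holds. Moreover,*

$$\Psi(m_1,t_1)+\Psi(m_2,t_2)\le2\,\Psi\Big(\frac{m_1+m_2}2,\sqrt{\frac{t_1^2+t_2^2}2}\,\Big). \tag{17}$$

*Proof.* – For $\tau<1$ put $x_0=\tau^{2/3}$ and $\ell=\log(1/x_0)$. Let $f$ be admissible for $F(\tau)$. Then $x_0f(x_0)^2\le\tau^2$, and integration by parts gives

$$\int_{x_0}^1(-f')\sqrt x\,dx\le\tau+\frac12\int_{x_0}^1\frac f{\sqrt x}\,dx\le\tau\Big(1+\frac{\sqrt\ell}2\Big).$$

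We use $\gamma\le1$ on $(0,x_0]$. On $[x_0,1]$ we use $\gamma(s)\le\gamma_*s^{2/3}$ and Hölder's inequality. The result is

$$F(\tau)\le x_0+\gamma_*\tau^{2/3}\big(1+\sqrt\ell/2\big)^{2/3}\ell^{1/3}\sim\gamma_*(\tau\ell/2)^{2/3}.$$

Conversely, $f(x)=\tau(1+\ell)^{-1/2}\max(x,x_0)^{-1/2}$ is admissible, and $|f'|\le(1+\ell)^{-1/2}\to0$. By Lemma 4.2, $\int\gamma(-f')\sim\gamma_*(\tau\ell/2)^{2/3}$. This proves (6).

For (17), take admissible $f_1,f_2$. After subtracting constants we may assume $f_i(m_i)=0$. Put $m=m_1+m_2$, and let $g(x)=f_1(x)$ on $(0,m_1]$ and $g(x)=-f_2(m-x)$ on $[m_1,m)$. The function

$$\bar g(x)=\tfrac12\big(g(x)-g(m-x)\big)$$

is nonincreasing and odd about $m/2$. It satisfies $\int\bar g^2\le t_1^2+t_2^2$, and $\int\gamma(-\bar g')\ge\int\gamma(-g')$ by concavity. Its restriction to $(0,m/2]$ gives (17). $\square$

**THEOREM 4.1.** – *Suppose that $n\to\infty$, $t^2/\log n\to\infty$, and $\tau=t/n^{3/2}$ stays bounded. Then*

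$$\rho(t\mathcal B)\sim nF(\tau),\qquad\rho(t\mathcal A)\sim nF(2\tau).$$

*Proof.* – Constants in this proof may depend on the bound for $\tau$. Put

$$L=\log(3+1/\tau),\qquad b=(t^2/L)^{1/3},\qquad\Lambda=bL=n(\tau L)^{2/3}.$$

Since $L=O(\log n)$, the hypothesis gives $b\to\infty$, that is, $L=o(\Lambda)$. By (6), $\Psi(n,t)=nF(\tau)$ is of exact order $\Lambda$.

We cut the coordinates into geometrically growing blocks, a device also used in entropy bounds for monotone cones (see [8]). Fix a small $\eta>0$ and put $i_0=\lceil\eta b\rceil$. Then $i_0\to\infty$. Also $i_0\le n/2$ for large $n$, since $b\le\tau^{2/3}n$. Rounding a geometric progression, we obtain integers $i_0<i_1<\dots<i_J=n$ with

$$1+\eta/4\le i_j/i_{j-1}\le1+\eta .$$

Since $n/i_0\le L^{1/3}/(\eta\tau^{2/3})$, we have $J=O_\eta(L)$. Put $k_0=i_0$ and $k_j=i_j-i_{j-1}$ for $j\ge1$.

*Lower bound for $\mathcal B$.* Let $f$ be admissible for $\Psi(n,t/\sqrt{1+\eta})$. Consider the vectors $\omega$ with $\omega_i=f(i_0)$ for $i\le i_0$ and

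$$f(i_{j-1})\ge\omega_{i_{j-1}+1}\ge\dots\ge\omega_{i_j}\ge f(i_j)\qquad(1\le j\le J).$$

They satisfy $\omega_i\le f(x/(1+\eta))$ for $i-1<x\le i$, so they belong to $t\mathcal B$. They form a product set. With $V_j=f(i_{j-1})-f(i_j)$, formula (14) and Jensen's inequality give

$$\rho(t\mathcal B)\ge\sum_{j=1}^J\rho_{k_j}(V_j)\ge(1-\eta)\int_0^n\gamma(-f')\,dx-i_0-A_\eta J .$$

Taking the supremum over $f$ and using (16), we get

$$\rho(t\mathcal B)\ge\frac{1-\eta}{1+\eta}\,\Psi(n,t)-\eta\Lambda-O_\eta(L).$$

Let $n\to\infty$ and then $\eta\to0$. This gives $\liminf\rho(t\mathcal B)/\Psi(n,t)\ge1$.

*Upper bound for $\mathcal B$.* Fix also $\varepsilon>0$, and put $d_j=\varepsilon(b^3/i_j)^{1/2}$. For a vector $z=(z_0,\dots,z_J)$ of nonnegative integers let

$$\Theta_z=\{\omega\in t\mathcal B:\ z_jd_j\le\omega_{i_j}\le(z_j+1)d_j,\ 0\le j\le J\}.$$

These compact convex sets cover $t\mathcal B$. Since $k_j\ge\eta i_j/5$, any $\omega\in\Theta_z$ satisfies

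$$b^3L=t^2\ge\sum_{j=0}^Jk_j\omega_{i_j}^2\ge\frac{\eta\varepsilon^2b^3}5\sum_{j=0}^Jz_j^2 .$$

Thus $\sum z_j\le5L/(\eta\varepsilon^2)$ whenever $\Theta_z$ is nonempty. The number $M$ of nonempty sets is therefore at most $2^{J+1+5L/(\eta\varepsilon^2)}$, and

$$\log M=O_{\eta,\varepsilon}(L)=o(\Lambda). \tag{18}$$

Fix $\bar\omega\in\Theta_z$ and put $V_j=\bar\omega_{i_{j-1}}-\bar\omega_{i_j}$. On $\Theta_z$ the coordinates with $i_{j-1}<i\le i_j$ lie in a fixed interval of length at most $V_j+2d_{j-1}$. By (14) and the subadditivity of $\gamma$,

$$\rho(\Theta_z)\le i_0+\sum_{j=1}^Jk_j\gamma(V_j/k_j)+\gamma_*\sum_{j=1}^J\big(4k_jd_{j-1}^2\big)^{1/3}.$$

Since $k_j\le i_{j-1}$, the last sum is at most $2J\varepsilon^{2/3}b$.

The first sum equals $\int_0^n\gamma(-f')$, where $f$ interpolates the points $(i_j,\bar\omega_{i_j})$ linearly and is constant on $(0,i_0]$. We have $f(x)\le\bar\omega_{\lceil x/(1+\eta)\rceil}$, so $\int_0^nf^2\le(1+\eta)t^2$. By (16), uniformly in $z$,

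$$\rho(\Theta_z)\le(1+\eta)\Psi(n,t)+\eta\Lambda+1+O_\eta(\varepsilon^{2/3}\Lambda).$$

Apply Lemma 4.1 and (18), and let $n\to\infty$, $\varepsilon\to0$ and $\eta\to0$ in this order. This gives $\limsup\rho(t\mathcal B)/\Psi(n,t)\le1$.

*The domain $\mathcal A$.* Write $\mathcal B_m$ for $\mathcal B$ in dimension $m$, and note that $2\Psi(n/2,t/\sqrt2)=nF(2\tau)$. Taking the first half of the coordinates nonnegative and the last half nonpositive, we find in $t\mathcal A$ an isometric copy of the product of two sets $(t/\sqrt2)\mathcal B_{\lfloor n/2\rfloor}$. The result for $\mathcal B$ and (16) give the lower bound.

For the upper bound fix an integer $Q\ge1$. Splitting a vector where its coordinates change sign, we cover $t\mathcal A$ by $(n+1)Q$ isometric copies of sets

$$t_1\mathcal B_m\times t_2\mathcal B_{n-m},\qquad t_1^2=\frac jQ\,t^2,\quad t_2^2=\frac{Q+1-j}Q\,t^2,$$

where $0\le m\le n$ and $1\le j\le Q$. The minimax risk of such a set does not decrease if $m$ and $n-m$ are raised to the nearest numbers $m_1,m_2$ of the form $\lceil ln/Q\rceil$, $1\le l\le Q$. Then $n\le m_1+m_2\le n(1+2/Q)+2$.

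Only boundedly many pairs $(m_i,t_i)$ occur, and the result for $\mathcal B$ applies to each. By (17) and (16), every set of the cover has minimax risk at most

$$(1+o(1))(1+2/Q)^2\,nF(2\tau).$$

Finally, $\log n=o(\Lambda)$. Indeed, $\Lambda\ge n^{2/3}$ if $t\ge n$, and $L\ge\frac12\log n$ if $t\le n$. We apply Lemma 4.1 and let $Q\to\infty$. $\square$

*Proof of Theorem 1.2.* – Relation (6) was proved in Lemma 4.3. For $\mathcal B$ we have $\nu\sim n^2$, $\lambda\sim n^4$ and $|u|^2\sim2n^3/3$. Fix $\tau$ and let $n\to\infty$ in Theorems 3.1 and 2.1(i). Since $11\sqrt{2/3}<9$, Theorem 4.1 yields (5). In particular $F<1$.

To prove (4) we may pass to a subsequence along which $\tau$ is bounded or tends to infinity. In the first case the first relation is Theorem 4.1. The second follows from it, because $1-F(\tau)$ is bounded away from zero by (5).

If $\tau\to\infty$, Corollary 3.1 and (5) give

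$$n-\rho(t\mathcal B)\sim\frac{4n}{\tau^2}\sim n\big(1-F(\tau)\big),$$

and both $\rho(t\mathcal B)$ and $nF(\tau)$ are equivalent to $n$. The argument for $\mathcal A$ is the same, with $4\lambda\sim n^4$. $\square$

**COROLLARY 4.1.** – *If $n\to\infty$, $t^2/\log n\to\infty$ and $t/n^{3/2}\to0$, then*

$$\rho(t\mathcal B)\sim\gamma_*\Big(\frac t3\log\frac{n^{3/2}}t\Big)^{2/3},\qquad\rho(t\mathcal A)\sim2^{2/3}\rho(t\mathcal B).$$

*Proof.* – Combine Theorem 4.1 with (6). $\square$

*Remark.* – The zero estimator gives $\rho(t\mathcal B)\le t^2$. If $t^2/\log n\to0$, this is $o(nF(\tau))$ by (6), so the first relation in (4) fails in that range.

*Remark.* – The domain $\Omega$ of type $D_n$ satisfies $\mathcal B_n\subset\Omega\subset\mathcal B_{n-1}\times[-1,1]$. Hence $\rho(t\Omega)$ differs from $\rho(t\mathcal B)$ by at most 1. Together with Corollary 3.1, this shows that (4) holds for type $D_n$ under the same hypotheses.
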